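# The cost of removing feedback from recurrent quantum neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback-driven quantum reservoirs return measured expectation values to their own gates. We study whether this loop can be replaced by many uncoupled feedback-free registers. The registers are granted arbitrary input-dependent channels, exact expectation values, and a linear or fixed-degree polynomial readout. Inputs range over a cube in $\mathbb R^d$.

First, one qubit with $N$ classical feedback values and polynomially many shots solves an explicit task with memory half-life $T$. A linear readout needs $2^{\Omega(T)}$ registers of $N-2$ qubits to beat the zero prediction on that task by a fixed margin in mean square.

Second, we bound the worst-case cost of approximating contractive Barron-type systems with $N\ge d+2$ states to accuracy $\varepsilon\to0$. With feedback, one qubit and $O(\varepsilon^{-2})$ shots per step suffice. Without it, a linear readout needs either registers of $\Omega(N\log(1/\varepsilon))$ qubits or $\exp(\Omega(\log^2(1/\varepsilon)))$ registers, and both orders are attained.

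Third, a rotation-encoded feedback reservoir with the echo state property can be approximated by registers of bounded size if and only if its memory is finite.

## 1 Introduction

Quantum reservoir computing processes a time series by driving a quantum system and fitting a simple readout to its observables. Because large registers are hard to build, two ways of getting more from small ones have been proposed. *Spatial multiplexing* runs many uncoupled registers side by side [3]. *Feedback* inserts the expectation values measured at one step into the gates of the next [2].

Gonon, Martínez-Peña and Ortega [1] analysed the second approach. They proved that recurrent quantum neural networks (RQNNs) with linear readouts are universal, and that they approximate contractive Barron-type systems at a dimension-free rate. They left open when feedback is preferable to other protocols. Universality cannot decide this, since feedback-free reservoirs are state-affine systems [4], and these too are universal with linear readouts [5]. A decision requires lower bounds against every feedback-free design.

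This paper proves such bounds, together with upper bounds of the same order. On the class studied in [1], a feedback-free design with a linear readout must in the worst case pay for a lookup table, up to constants in the exponent. It can tabulate the state space in one large register, or it can tabulate the input histories across many small ones.

### 1.1 Related literature

The evidence for feedback in [2] is numerical. The universality theorem for multiplexed reservoirs in [6] allows polynomial readouts of unbounded degree. The closest separation we know is due to Soh [7]. It compares a Kerr mode under coherent feedback with Gaussian reservoirs, and its rank obstruction is linear in the number of modes. Here the competing channels are arbitrary, and the number of registers required is exponential, superpolynomial or infinite, depending on the result.

For classical sequence models, diagonal input-dependent linear recurrences are not universal [8], whereas block-diagonal ones are when the block size diverges [9]. Contractive echo state networks have exact state-affine realizations of infinite dimension [10]. Exact realizations of finite dimension are governed by the observation space [11, 12]. We show that, for nondegenerate analytic systems, this last criterion also governs approximation by arbitrarily many blocks of bounded size.

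Several tools are borrowed. Separating odd from even positions to obtain rank bounds appears in [13], and Lemma B.1 is a continuous form of Lindsey's lemma [14]. Werner, and later Navascués and Vértesi, observed that polynomial identities annihilate homogeneous matrix product states (see [15]). Value distribution theory was applied to identities between iterated exponentials by Henson and Rubel [16].

### 1.2 Contributions

- **An exponential separation.** Theorem 4.2 gives an explicit task for a one-qubit RQNN. Unless there are exponentially many of them, small feedback-free registers with a low-degree readout are almost uncorrelated with it.
- **The cost on the Barron class.** For $N\ge d+2$ and high accuracy, Proposition 4.3 and Theorem 4.4 identify three regimes of register size. The bounds have the correct order in the accuracy, both dimensions, and the forgetting time. One fixed system witnesses all the lower bounds.
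- **A classification.** Theorem 4.5 shows that a rotation-encoded feedback reservoir with the echo state property can be replaced by bounded registers with a bounded-degree readout exactly when its memory is finite. No contraction or genericity is assumed. Theorem 4.6 treats general analytic systems with a nondegenerate fixed point.

### 1.3 Outline

Section 2 fixes notation and Section 3 describes the two architectures. Section 4 states the results and Section 5 discusses their scope. The proofs are in the appendix.

## 2 Background on filters and functionals

Inputs lie in $D=[-1,1]^d$. A **history** is a sequence $z=(z_0,z_1,\dots)\in D^{\mathbb N}$, where $z_j$ is the input received $j$ steps ago. We identify a causal, time-invariant filter with its **functional** $H:D^{\mathbb N}\to\mathbb R$. It has **fading memory** if $H$ is continuous in the product topology, and **finite memory** if $H$ depends on finitely many $z_j$. Under fading memory, the truncations
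$$H_K(z)=H(z_0,\dots,z_{K-1},0,0,\dots)$$
converge uniformly to $H$.

The symbols $\mathbb E$ and $\|\cdot\|_2$, and convergence in probability, refer to independent inputs that are uniform on $D$.

Let $\mathcal X$ be compact and $F:\mathcal X\times D\to\mathcal X$ continuous. Write $F_a=F(\cdot,a)$, and $F_W=F_{a_1}\circ\dots\circ F_{a_l}$ for a word $W=a_1\cdots a_l$ of inputs. The system has the **echo state property** if each history is compatible with exactly one trajectory in $\mathcal X$ extending into the infinite past. Its present state then satisfies
$$x(z_0,z_1,\dots)=F_{z_0}\big(x(z_1,z_2,\dots)\big).$$
The map $x$ is continuous, because its graph is compact. A continuous readout $h$ therefore gives a fading memory functional $H=h\circ x$.

## 3 Architectures with and without feedback

**Feedback reservoirs.** By [1, Proposition 4.1], an RQNN with $N$ feedback values and $n$ blocks has state map
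$$F_j(x,a)=\frac Rn\sum_{i=1}^n\cos(\gamma^{i,j})\cos\big(b^{i,j}+w^{i,j}\cdot(x,a)\big),\qquad j=1,\dots,N. \tag{1}$$
Its state space is $[-R,R]^N$ and its readout is linear.

More generally, call a state map **rotation-encoded** if its components are finite linear combinations of functions $e^{\mathrm i w\cdot(x,a)}$ with real $w$. This covers every finite circuit, noisy or not, that starts from a fixed state and receives $(x,a)$ only through gates $e^{-\mathrm i(b+w\cdot(x,a))G}$ with $G$ Hermitian. The circuits of [1] and [2] are examples.

**One-qubit implementation.** The control qubits in [1] only select a block uniformly at random, which can be done classically. Draw $i$, apply $\mathtt R_{\mathrm x}(b^{i,j}+w^{i,j}\cdot(x,a))$ and then $\mathtt R_{\mathrm y}(\gamma^{i,j})$ to $|0\rangle$, and measure $Z$. The outcome multiplied by $R$ has mean (1). Averaging $S$ shots estimates each component with mean absolute error at most $R/\sqrt S$, and these estimates are fed back.

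We say that the implementation has **accuracy $\varepsilon$** if, for every history, the upper limit of its mean absolute output error is at most $\varepsilon$ as the starting time recedes into the past.

**Feedback-free arrays.** A **$q$-qubit register** is a continuous family $(\mathcal E_a)_{a\in D}$ of quantum channels on $q$ qubits that has the echo state property on density matrices. An **$(M,q,r)$-array** consists of $M$ such registers, all driven by the same input. Its output $Y$ is a real polynomial of degree at most $r$ in their exact Pauli expectation values. Here $M,q,r\ge1$.

The channels and the readout weights may depend on the target in any way. Dissipation, weak measurements, and mid-circuit measurement with reset are all described by channels. Any memory that a register carries between steps counts towards $q$.

**Lemma 3.1.**

(a) *Let $m=4^{qr}$. The output of an $(M,q,r)$-array is a sum of $M^r$ terms $c^\top\rho(z)$. In each term, $\rho:D^{\mathbb N}\to\mathbb R^m$ is continuous and satisfies*
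$$\rho(z_0,z_1,\dots)=A(z_0)\rho(z_1,z_2,\dots)$$
*for some $m\times m$ matrices $A(a)$.*

(b) *Let $m'<4^q$ and $c\in\mathbb R^{m'}$, and let $A:D\to\mathbb R^{m'\times m'}$ and $b:D\to\mathbb R^{m'}$ be continuous. For all sufficiently small $|s|$, some $(1,q,1)$-array has output*
$$\sum_{K\ge0}s^{K+1}c^\top A(z_0)\cdots A(z_{K-1})\,b(z_K).$$

(c) *If $K<4^q$, every product $f_0(z_0)\cdots f_{K-1}(z_{K-1})$ of continuous functions is the output of a $(1,q,1)$-array.*

## 4 The cost of removing feedback

### 4.1 An exponential separation

For a delay $k\ge1$ and a discount $\beta\in(0,1)$, consider the running autocorrelation
$$V(z)=\sum_{j\ge1}\beta^j\,z_j\cdot z_{j+k}. \tag{2}$$
The quantitative lower bounds rest on the following estimate, proved in Appendix B.

**Proposition 4.1.** *For every integer $J\ge1$, every real $\eta\ne0$, and every output $Y$ of an $(M,q,r)$-array,*
$$\big|\mathbb E[Ye^{\mathrm i\eta V}]\big|^2\le M^r\,16^{qrJ}\left(\frac{2}{|\eta|\beta^{2Jk}}\right)^{Jkd}\|Y\|_2^2. \tag{3}$$
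*If $Y$ is replaced by $e^{\mathrm i\phi}$, where $\phi$ is a real affine function of finitely many inputs, then (3) holds without the factor $M^r16^{qrJ}$.*

**Theorem 4.2.** *Let $T$ be a positive multiple of $2k$, let $\beta=2^{-1/T}$ and $\omega\ge8$, and put $f=\cos(\omega V)$.*

(a) *For every $\varepsilon\in(0,1)$ there is an RQNN with the echo state property, $N=kd+2$ and $n=2d+1$, whose one-qubit implementation computes $f$ with accuracy $\varepsilon$. The number of shots per step is polynomial in $d$, $T$, $\omega$ and $1/\varepsilon$.*

(b) *If $4qr\le kd\log_2(\omega/8)$, every $(M,q,r)$-array satisfies*
$$\|Y-f\|_2^2\ \ge\ \tfrac12-2M^r\,2^{-dT/2}.$$

The zero output has mean square error within $2^{-dT/2}$ of $1/2$, so a subexponential number of registers gains essentially nothing over it. For $\omega=128$, part (b) applies whenever $qr\le N-2$. For $k=d=1$ and $\omega=8\cdot16^{qr}$, three feedback values give an exponential separation from any prescribed $q$ and $r$.

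### 4.2 Approximation bounds for Barron-type state-space filters

Let $\mathcal B(N,d,\lambda)$, with $0<\lambda<1$, consist of the linear readouts of the systems in [1, Theorem 4.6]. Their state maps $F:\mathbb R^N\times\mathbb R^d\to\mathbb R^N$ satisfy three conditions:

- $F$ is $C^1$, and $\nabla_xF$ has spectral norm at most $\lambda$ on $\mathbb R^N\times D$;
- every $F_j$ and $\partial_iF_j$ is integrable and has an integrable Fourier transform;
- $\int\|\xi\|^4|\widehat F_j(\xi)|\,\mathrm d\xi<\infty$ for every $j$.

Write $L=\log_2(1/\varepsilon)$, and let $\tau=1/\log_2(1/\lambda)$ be the half-life. In this subsection, the constant $C$ and the meaning of "sufficiently small" may depend on the target, but not on $M$, $q$ or $r$.

**Proposition 4.3.** *Let $H\in\mathcal B(N,d,\lambda)$ and let $\varepsilon$ be sufficiently small.*

(a) *A one-qubit RQNN with $N$ feedback values computes $H$ with accuracy $\varepsilon$, using $n,S\le C\varepsilon^{-2}$.*

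(b) *Some $(1,q,1)$-array with $q\le NL+C$ has uniform error at most $\varepsilon$.*

(c) *If $q\ge\frac12\log_2(\tau L)+1$ and $r\le\tau L$, some $(M,q,r)$-array with $r\log_2M\le3d\tau L^2$ has uniform error at most $\varepsilon$.*

Part (a) is the result of [1] run on one qubit. Parts (b) and (c) tabulate states and histories, respectively. The next theorem shows that no array improves on both in order of magnitude, even on average.

**Theorem 4.4.** *Let $N\ge d+2$ and $0<\lambda<1$. There is $H^\star\in\mathcal B(N,d,\lambda)$ such that, for all sufficiently small $\varepsilon$, every $(M,q,r)$-array with $\|Y-H^\star\|_2\le\varepsilon$ satisfies both of the following.*

(a) *Either $qr>NL/300$, or $r\log_2M\ge d\tau L^2/1300$.*

(b) *$qr\ge\frac12\log_2(L/\log_2L)-C$.*

The proofs are in Appendix C. For linear readouts they give the following worst-case costs, with absolute constants inside $\Theta$.

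| Protocol | Qubits per register | Number of registers |
|---|---|---|
| Feedback | $1$ | one, reused $O(\varepsilon^{-2})$ times per step |
| No feedback | $q\ge NL+C$ | one |
| No feedback | $\frac12\log_2(\tau L)+1\le q\le NL/300$ | $2^{\Theta(d\tau L^2)}$ |
| No feedback | $q<\frac12\log_2(L/\log_2L)-C$ | no number suffices |

With polynomially many registers and a linear readout, the required Hilbert space dimension is therefore $\varepsilon^{-\Theta(N)}$. In this sense the curse of dimensionality, which [1] avoids, returns when feedback is removed.

### 4.3 Which feedback reservoirs can be replaced

Call a functional **replaceable** if, for some fixed $q$ and $r$, it is a limit in probability of outputs of $(M,q,r)$-arrays. Neither $M$ nor the readout weights are bounded.

**Theorem 4.5.** *Let $F$ be rotation-encoded and have the echo state property, and let $h$ be a polynomial. For $H=h\circ x$, the following are equivalent.*

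(i) *$H$ has finite memory.*

(ii) *For some $q$, $H$ is a uniform limit of outputs of $(M,q,1)$-arrays.*

(iii) *$H$ is replaceable.*

For example, the single-gate loop $F(x,a)=\frac12\sin(x+a)$ with $h(x)=x$ has $\partial H/\partial z_j=2^{-j-1}$ at the zero history. Its memory is infinite. For each fixed $q$ and $r$, arrays therefore have a positive error floor on it, however many registers they use.

Encodings with noncommuting Hamiltonians inside one exponential need not be rotation-encoded. The next result covers them, and also $\tanh$ echo state networks.

**Theorem 4.6.** *Let $F:\mathbb R^N\times\mathbb R^d\to\mathbb R^N$ and $h:\mathbb R^N\to\mathbb R$ be real analytic, and let $F$ have the echo state property on a compact invariant set. Put*
$$x^*=x(0,0,\dots),\qquad A=\nabla_xF(x^*,0),\qquad B=\nabla_aF(x^*,0).$$
*Assume that the eigenvalues of $A$ have modulus in $(0,1)$ and that $[B,AB,\dots,A^{N-1}B]$ has rank $N$. Then $H=h\circ x$ is replaceable if and only if the observation space*
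$$\mathcal O=\operatorname{span}\{h\circ F_W:\ W\text{ a finite, possibly empty, word}\}$$
*is finite-dimensional. In particular, if $F$ is bounded and $h$ is a nonconstant polynomial, then $H$ is not replaceable.*

Boundedness is automatic when $F$ consists of expectation values of fixed observables on finitely many qubits. Both theorems are proved in Appendix D.

## 5 Conclusions

Feedback and multiplexing are not interchangeable. On the Barron class, an RQNN stores $O(N\log(1/\varepsilon))$ classical bits and updates them jointly. Theorem 4.4 shows that, under a linear readout, this memory cannot in general be spread over polynomially many much smaller registers. Theorem 4.5 shows that an obstruction is present for every rotation-encoded loop with the echo state property and infinite memory.

These are separations between protocols. They do not give a quantum advantage over classical computation, since (1) can be evaluated classically. They also require a restricted readout: by Proposition 4.3(c), degree $\lfloor\tau L\rfloor$ makes polynomially many small registers sufficient. Neural network readouts, and cascades in which one register drives another, are not covered. Theorems 4.5 and 4.6 do not estimate the error floor. The numerical constants have not been optimized, and the behaviour between $q=NL/300$ and $q=NL$ remains open.

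# Appendix

## A Proof of Lemma 3.1

(a) Represent each register by its $4^q$ Pauli expectations, including that of the identity, which equals $1$. A channel acts linearly on this vector. A polynomial of degree at most $r$ is a sum, over the $M^r$ ordered $r$-tuples of registers, of linear functionals of the tensor products of their vectors. Each tensor product evolves by the tensor product of the channel matrices.

(b) Choose distinct nonidentity Pauli strings $P_1,\dots,P_{m'}$ and set
$$\mathcal E_a(I)=I+s\sum_ib_i(a)P_i,\qquad \mathcal E_a(P_j)=s\sum_iA_{ij}(a)P_i.$$
Send all other Pauli strings to zero. This map preserves the trace and Hermiticity. At $s=0$ it is completely depolarizing, so its Choi matrix is positive definite. By compactness, it is a channel for every $a\in D$ when $|s|$ is small.

The expectations of the $P_i$ evolve by $y\mapsto s(A(a)y+b(a))$, which is a contraction for small $|s|$. This gives the echo state property, and iterating gives the series.

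(c) Apply (b) with $m'=K$, $c=e_1$, $b=f_{K-1}e_K$, $Ae_1=0$, and $Ae_{j+1}=f_{j-1}e_j$ for $1\le j<K$. The series reduces to $s^K\prod_jf_j(z_j)$. Rescale the readout. ∎

## B Proofs for Section 4.1

### B.1 Proof of Proposition 4.1

**Lemma B.1.** *Let $s,s'$ be independent and uniform on $[-1,1]^\ell$, and let $\Xi$ be an invertible real $\ell\times\ell$ matrix. If $Z$ is a sum of $\varrho$ products $g(s)g'(s')$ of square-integrable complex functions, then*
$$\big|\mathbb E[Ze^{\mathrm is^\top\Xi s'}]\big|^2\le\varrho\,2^\ell\,|\det\Xi|^{-1}\,\mathbb E|Z|^2.$$

*Proof.* Let $\mathcal Kg(s)=\mathbb E_{s'}[g(s')e^{\mathrm is^\top\Xi s'}]$. Extending the integral in $s$ to $\mathbb R^\ell$ and applying Plancherel's theorem gives
$$\|\mathcal Kg\|_2^2\le(\pi/2)^\ell|\det\Xi|^{-1}\|g\|_2^2.$$
Take a singular value decomposition $Z=\sum_{i\le\varrho}t_i\,g_i(s)g_i'(s')$. The expectation has modulus at most $\|\mathcal K\|\sum_it_i\le\|\mathcal K\|\sqrt\varrho\,\|Z\|_2$. ∎

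To prove the proposition, condition on $z_0$ and on all $z_j$ with $j>2Jk$. Divide the lags $1,\dots,2Jk$ into $2J$ consecutive blocks of length $k$. Let $s$ collect the inputs in the odd blocks and $s'$ those in the even blocks. Each has $\ell=Jkd$ coordinates.

*The array has small rank.* Each term in Lemma 3.1(a) is now a product of $2J$ matrices, one per block, between two fixed vectors. Expanding over the intermediate indices writes it as a sum of at most $m^{2J}$ products $g(s)g'(s')$. Thus $Y$ is a sum of $\varrho\le M^r16^{qrJ}$ such products.

*The phase has large determinant.* By (2), $\eta V$ equals $s^\top\Xi s'$ plus an affine function of $s'$. Block $2i-1$ interacts only with blocks $2i$ and $2i-2$, so $\Xi$ is triangular. Its diagonal entries are the numbers $\eta\beta^j$, for $j$ in an odd block, each repeated $d$ times. Hence
$$|\det\Xi|\ge(|\eta|\beta^{2Jk})^{\ell}.$$

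Absorbing the affine phase into $Y$ changes neither $\varrho$ nor $|Y|$. Lemma B.1 gives the conditional version of (3), and Jensen's inequality removes the conditioning. For $e^{\mathrm i\phi}$ the same argument applies with $\varrho=1$. ∎

### B.2 Proof of Theorem 4.2

(a) For $0<\delta\le1$, let $\varsigma(t)=\sin(\delta t)/\delta$, applied componentwise. This function is $1$-Lipschitz and satisfies $|\varsigma(t)-t|\le\delta^2|t|^3/6$. Use the state $(u^1,\dots,u^k,v,y)$ with $u^i\in\mathbb R^d$. On input $a$, update simultaneously
$$u^1\leftarrow\varsigma(a),\qquad u^{i+1}\leftarrow\varsigma(u^i),\qquad v\leftarrow\beta\varsigma(v)+\varsigma(a)\cdot\varsigma(u^k),\qquad y\leftarrow\cos(\omega\beta v).$$
Each component is a sum of at most $n=2d+1$ cosines of amplitude at most $\delta^{-2}$. It therefore has the form (1) with $R=n\delta^{-2}$. The last $k$ inputs determine the $u^i$, the recursion for $v$ is a contraction, and $v$ determines $y$. The echo state property follows.

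Mark with bars the noiseless trajectory in which $\varsigma$ is replaced by the identity. Then $\bar y=f$, the entries of $\bar u^i$ lie in $[-1,1]$, and $|\bar v|\le d/(1-\beta)\le2dT$.

Take $S=\lceil n^2\delta^{-8}\rceil$, so that sampling adds mean absolute error at most $\delta^2$ per component and step. After $k$ steps, each entry of $u^i$ has mean absolute error at most $2i\delta^2$. The mean absolute error $e_t$ of $v$ then satisfies
$$e_t\le\beta e_{t-1}+C(dT)^3\delta^2,$$
with an absolute constant $C$. In the limit, the output error is at most $C\omega d^3T^4\delta^2$. Choose $\delta^2$ to be a small multiple of $\varepsilon/(\omega d^3T^4)$.

(b) Take $J=T/(2k)$, so that $\beta^{2Jk}=1/2$. The hypothesis says that $16^{qr}\le(\omega/8)^{kd}$. Hence (3) gives
$$|\mathbb E[Yf]|\le\gamma\|Y\|_2,\qquad\gamma^2=M^r2^{-dT/2}.$$
It follows that
$$\|Y-f\|_2^2\ge\|f\|_2^2-2\gamma\|Y\|_2+\|Y\|_2^2\ge\|f\|_2^2-\gamma^2.$$
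Finally, $\|f\|_2^2=\frac12+\frac12\mathbb E\cos(2\omega V)$. The second part of Proposition 4.1 bounds $|\mathbb E\cos(2\omega V)|$ by $(2/\omega)^{Jkd/2}\le2^{-dT/2}$. ∎

## C Proofs for Section 4.2

### C.1 Proof of Proposition 4.3

The Fourier conditions make $F$ and its first derivatives bounded. Fix $R\ge\max_j\|\widehat F_j\|_1$, so that $F$ takes values in $[-R,R]^N$.

(a) By [1, Proposition 4.4 and the proof of Theorem 4.6], for large $n$ there is a map (1) with the echo state property that is within $Cn^{-1/2}$ of $F$ on $[-R,R]^N\times D$. The mean state error of its one-qubit implementation satisfies
$$e_t\le\lambda e_{t-1}+Cn^{-1/2}+NR/\sqrt S.$$
Summing the geometric series proves the claim.

(b) Identify the points of a product grid of mesh at most $\delta$ in $[-R,R]^N$ with computational basis states. This takes $N\log_2(1/\delta)+C$ qubits. Treat unused basis states as one fixed grid point.

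On input $a$, the channel measures the grid point $x$. With probability $\delta$ it resets to the fixed grid point. Otherwise it rounds each coordinate of $F(x,a)$ randomly to an adjacent grid value, using linear interpolation weights.

This channel is continuous in $a$ and contracts trace distance by the factor $1-\delta$, so it defines a register. Let $e$ be the supremum, over histories, of the mean distance between its grid point and the true state. Then $e\le\lambda e+C\delta$. Take $\delta=\varepsilon/C'$ with $C'$ large, and use the target's readout as a diagonal observable.

(c) Contraction gives
$$|H(z)-H(z')|\le C\sum_j\lambda^j\|z_j-z_j'\|.$$
Take $K=\lceil\tau L+C'\rceil$ and a grid $\Gamma\subset D$ with $|\Gamma|\le(C'/\varepsilon)^d$. Let $(\chi_a)_{a\in\Gamma}$ be its multilinear partition of unity. For large $C'$, the function
$$\sum_{a_0,\dots,a_{K-1}\in\Gamma}H(a_0,\dots,a_{K-1},0,\dots)\prod_{j<K}\chi_{a_j}(z_j)$$
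is uniformly within $\varepsilon$ of $H$.

Split the $K$ lags into $r$ groups of size at most $\lceil K/r\rceil$. Since $4^q\ge4\tau L>K$ for small $\varepsilon$, Lemma 3.1(c) provides a register for each product over one group. The displayed function is a polynomial of degree $r$ in their outputs. We have used $M\le r|\Gamma|^{\lceil K/r\rceil}$ registers, and $r\le K$. Therefore
$$r\log_2M\le K\log_2K+2K\log_2|\Gamma|\le(2+o(1))\,d\tau L^2.\qquad∎$$

### C.2 Proof of Theorem 4.4

**The target.** Let $k=\lfloor(N-2)/d\rfloor$ and $\beta=\lambda^2$. Since $N-2<2kd$, we have $N\le3kd$. Write the state as $(u^1,\dots,u^k,v,y)$, followed by any unused coordinates. Put
$$g(v)=\sum_{l\ge0}2^{-5l}\cos(2^lv),\qquad G(x,a)=\big(a,\,u^1,\dots,u^{k-1},\,a\cdot u^k,\,g(v),\,0,\dots,0\big).$$

Let $Q=[-1,1]^{N+d}$ and choose $\chi\in C_c^\infty$ equal to $1$ on $Q$. Also choose a $1$-Lipschitz $\psi\in C_c^\infty$ equal to $v$ on $Q$. To obtain $\psi$, clip $v$ at $\pm(2-\operatorname{dist}(\cdot,2Q))_+$ and convolve with an even mollifier supported in $Q$. With $e_v$ the unit vector of the coordinate $v$, define
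$$F^\star=\beta\psi\,e_v+\alpha\chi G.$$
For a sufficiently small $\alpha\in(0,\frac12)$, this map is a $\lambda$-contraction in $x$ and sends $Q$ into $[-1,1]^N$.

It is $C^1$ with compact support. The integral of $(1+\|\xi\|)^4$ against the modulus of the Fourier transform of $\chi\cos(2^lv)$ is $O(2^{4l})$, and $\sum_l2^{-5l}2^{4l}<\infty$. All other components are smooth. Thus $F^\star$ satisfies the conditions defining $\mathcal B(N,d,\lambda)$.

Solve the recursion in the invariant cube and read out $y$. This gives
$$H^\star=\alpha\sum_{l\ge0}2^{-5l}\cos(\omega_lV),\qquad\omega_l=2^l\alpha^{k+1}/\beta, \tag{4}$$
and $|H^\star|\le1$.

We use two facts repeatedly. Every nonzero number $\pm\omega_{l'}-\omega_l$ has modulus at least $\omega_l/2$. Moreover, Proposition 4.1 with $J=12$, together with the trivial bound $1$, gives
$$\big|\mathbb Ee^{\mathrm i(\eta V+\phi)}\big|\le C|\eta|^{-6} \tag{5}$$
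uniformly over real affine $\phi$.

**Proof of (a).** By (4) and (5),
$$\mathbb E[H^\star e^{-\mathrm i\omega_lV}]=\tfrac\alpha2\,2^{-5l}+O(2^{-6l}).$$
For $l=\lfloor L/6\rfloor$ and small $\varepsilon$, this has modulus at least $2\varepsilon$. Hence $|\mathbb E[Ye^{-\mathrm i\omega_lV}]|\ge\varepsilon$, while $\|Y\|_2\le2$.

Choose $J=\lfloor\tau L/(56k)\rfloor$. Then $\beta^{2Jk}\ge2^{-L/14}$, so $\omega_l\beta^{2Jk}/2\ge2^{L/12}$ for small $\varepsilon$. Taking logarithms in (3) yields
$$r\log_2M\ge J\Big(\frac{kdL}{12}-4qr\Big)-2L-2.$$
If $qr\le NL/300$, then $4qr\le kdL/25$. The right side is then at least
$$\Big(\frac{13}{16800}-o(1)\Big)d\tau L^2,$$
which exceeds $d\tau L^2/1300$ for small $\varepsilon$.

**Proof of (b).** The Amitsur–Levitzki theorem [17] states that
$$\sum_{\sigma\in\mathfrak S_{2m}}\operatorname{sgn}(\sigma)A_{\sigma(1)}\cdots A_{\sigma(2m)}=0$$
for all $m\times m$ matrices $A_1,\dots,A_{2m}$. Put $p=2\cdot4^{qr}$ and let $\mathfrak S_p$ permute $z_1,\dots,z_p$. By Lemma 3.1(a), $\sum_\sigma\operatorname{sgn}(\sigma)\,Y\circ\sigma=0$. Permutations preserve the input law, so
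$$p!\,\varepsilon\ge\Big|\sum_\sigma\operatorname{sgn}(\sigma)\,\mathbb E\big[(H^\star\circ\sigma)e^{-\mathrm i\omega_lV}\big]\Big| \tag{6}$$
for every $l$. Inserting (4) produces the expectations
$$\mathbb E\exp\big(\mathrm i(\pm\omega_{l'}V\circ\sigma-\omega_lV)\big).$$
Write $\eta=\pm\omega_{l'}-\omega_l$. There are three cases.

1. Suppose $\eta\ne0$, and condition on $z_0,\dots,z_p$. The phase is $\eta\beta^pV(z_p,z_{p+1},\dots)$ plus an affine function of the remaining inputs. By (5), the expectation has modulus at most $C(2^l\beta^p)^{-6}$.

2. Suppose $\eta=0$ and $\sigma\ne\mathrm{id}$. Let $j\le p$ be the largest index moved by $\sigma$. In $V\circ\sigma$, the input $z_{j+k}$ is paired only with $z_{\sigma(j)}$ and $z_{j+2k}$. The coefficient of $z_j\cdot z_{j+k}$ in the phase is therefore $-\omega_l\beta^j$. Condition on everything except the first coordinates of these two inputs. Lemma B.1 with $\ell=\varrho=1$ gives the bound $C(2^l\beta^p)^{-1/2}$.

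3. If $\eta=0$ and $\sigma=\mathrm{id}$, the expectation is $1$.

Thus (6) implies
$$p!\,\varepsilon\ge\tfrac\alpha2\,2^{-5l}\Big(1-Cp!\,(2^l\beta^p)^{-1/2}-Cp!\,2^{-l}\beta^{-6p}\Big).$$
For $l=\lceil C'p\log_2p\rceil$, with $C'$ large and independent of $p$, the bracket is at least $1/2$. Hence $L\le Cp\log_2p$. This gives $p\ge L/(C\log_2L)$, which is (b). ∎

## D Proofs for Section 4.3

### D.1 An identity for replaceable functionals

Words are concatenated with the most recent input on the left. The next lemma transfers the Capelli identity from matrices to functionals.

**Lemma D.1.** *Let $H$ be continuous and replaceable with parameters $q,r$. Let $m=4^{qr}$ and $p>m^2$. For all finite words $X_1,\dots,X_p,W_0,\dots,W_{p-1}$ and every history $W_p$,*
$$\sum_{\sigma\in\mathfrak S_p}\operatorname{sgn}(\sigma)\,H\big(W_0X_{\sigma(1)}W_1\cdots X_{\sigma(p)}W_p\big)=0. \tag{7}$$

*Proof.* For a term of Lemma 3.1(a), the left side is an alternating multilinear function of the $p$ matrices associated with $X_1,\dots,X_p$. These lie in a space of dimension $m^2<p$, so it vanishes. Hence (7) holds for array outputs.

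Fix the lengths of the words. Each argument in (7) is then obtained from $W_0X_1W_1\cdots X_pW_p$ by permuting finitely many lags, which preserves the input law. The identity therefore holds almost surely for a limit in probability. It holds everywhere because $H$ is continuous and the law has full support. ∎

### D.2 Proof of Theorem 4.5

The idea is that an input received $j$ steps ago sits under exactly $j$ exponentials inside each exponent of the output. Its lag can thus be recognized, which prevents cancellation in (7).

We use the following form of **Borel's theorem** [18]. *If $g_1,\dots,g_n$ are entire, $\sum_lc_le^{g_l}=0$ for constants $c_l$, and $c_1\ne0$, then $g_1-g_l$ is constant for some $l\ne1$.*

The statement extends to several variables by restriction to a complex line on which all nonconstant differences stay nonconstant. To find such a line, choose a point where none of their gradients vanishes, and a direction that none of those gradients annihilates.

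Let $\mathcal T_0$ be the space of affine functions of one complex variable, and define
$$\mathcal T_{j+1}=\operatorname{span}\{e^g:g\in\mathcal T_j\}.$$
Each $\mathcal T_j$ is a vector space of entire functions that contains the constants.

**Lemma D.2.** *If $i<j$, then $\mathcal T_i\cap\mathcal T_j$ contains only constants.*

*Proof.* We use induction on $i$. Suppose the intersection contains a nonconstant $f$.

If $i=0$, we obtain an identity $\zeta=\sum_lc_le^{g_l(\zeta)}$ with entire $g_l$. Substitute $\zeta=e^u$. By Borel's theorem, $u-g_l(e^u)$ is constant for some $l$. This is impossible, since $g_l(e^u)$ has period $2\pi\mathrm i$.

If $i\ge1$, write
$$f=\sum_lc_le^{g_l}=\sum_lc'_le^{g'_l},\qquad g_l\in\mathcal T_{i-1},\quad g'_l\in\mathcal T_{j-1}.$$
In the first sum, merge exponents that differ by a constant and discard zero terms. Some remaining $g_l$ is nonconstant. By Borel's theorem it differs by a constant from some $g'_{l'}$. It then lies in $\mathcal T_{i-1}\cap\mathcal T_{j-1}$, contrary to the induction hypothesis. ∎

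The implication (i)⇒(ii) follows from Lemma 3.1(c), because sums of products are dense in $C(D^K)$. The implication (ii)⇒(iii) is immediate.

Assume (iii), and let $m=4^{qr}$. The function $h\circ F$ is a linear combination of finitely many exponentials $e^{\mathrm iw_l\cdot(x,a)}$, say $E$ of them. With $x^*=x(0,0,\dots)$, it follows that
$$H_K=\sum_lc_le^{g_l},\qquad g_l=\mathrm i\,w_l\cdot\big(F_{z_1}\circ\dots\circ F_{z_{K-1}}(x^*),\,z_0\big). \tag{8}$$
The $g_l$ are entire on $\mathbb C^{dK}$. For each fixed $K$, merge terms so that all $c_l$ are nonzero and no two $g_l$ differ by a constant. At most $E$ terms remain.

View $g_l$ as a function of one coordinate of the input at lag $j$, with all other variables fixed. Then $g_l\in\mathcal T_j$. This is clear for $j=0$. For $j\ge1$, the map $F_{z_j}$ produces components in $\mathcal T_1$, and each of the $j-1$ later applications of $F$ raises the index by one.

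*Each $g_l$ depends on at most $m^2$ of the inputs.* Suppose instead that $g_1$, say, depends on every $z_j$ with $j\in I$, where $|I|=m^2+1$. Apply (7), taking these inputs as the words $X_i$. By analytic continuation,
$$\sum_{\sigma\in\mathfrak S(I)}\sum_l\operatorname{sgn}(\sigma)\,c_l\,e^{g_l\circ\sigma}=0\quad\text{on }\mathbb C^{dK}.$$
Borel's theorem gives $(l,\sigma)\ne(1,\mathrm{id})$ such that $g_1-g_l\circ\sigma$ is constant. Since terms were merged, $\sigma\ne\mathrm{id}$. Hence $\sigma$ moves some $z_j$, with $j\in I$, to a lag $j'\ne j$.

Fix all variables except one coordinate of $z_j$, in such a way that $g_1$ stays nonconstant. The resulting function lies in $\mathcal T_j\cap\mathcal T_{j'}$, which contradicts Lemma D.2. This proves the claim.

By (8), $H_K$ depends on at most $Em^2$ lags, whatever $K$ is. These sets of lags increase with $K$, because $H_K$ is a restriction of $H_{K+1}$. Their union is therefore finite, and $H=\lim_KH_K$ has finite memory. ∎

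### D.3 Proof of Theorem 4.6

**Necessity.** Let $H$ be replaceable and put $m=4^{qr}$. We show that no nonzero $\varphi\in\mathcal O$ vanishes at $x^*$ to order greater than $m^2$. Taking Taylor polynomials of degree $m^2$ is then injective on $\mathcal O$, so $\mathcal O$ is finite-dimensional.

By analyticity, a nonzero $\varphi$ has a finite vanishing order $p$. Suppose that $p>m^2$, and let $\Phi\ne0$ be its $p$-th derivative at $x^*$, a symmetric $p$-linear form.

In (7), let $X_l$ consist of $l$ zero inputs. For $1\le i\le p$, let $W_i$ be a word $(\zeta_ia_{i,0},\dots,\zeta_ia_{i,N-1})$ with $\zeta_i$ small, and append an infinite zero tail to $W_p$. The history $X_{\sigma(1)}W_1\cdots X_{\sigma(p)}W_p$ produces the state
$$x_\sigma=x^*+\sum_{i=1}^p\zeta_iA^{\sigma(1)+\dots+\sigma(i)}v_i+O(|\zeta|^2),\qquad v_i=A^{(i-1)N}\sum_{l<N}A^lBa_{i,l}.$$
By the rank condition and the invertibility of $A$, the vectors $v_i\in\mathbb R^N$ are arbitrary.

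Taking linear combinations of (7) over $W_0$ gives $\sum_\sigma\operatorname{sgn}(\sigma)\varphi(x_\sigma)=0$. The coefficient of $\zeta_1\cdots\zeta_p$ yields
$$\sum_\sigma\operatorname{sgn}(\sigma)\,\Phi\big(A^{\sigma(1)}v_1,\ A^{\sigma(1)+\sigma(2)}v_2,\ \dots,\ A^{\sigma(1)+\dots+\sigma(p)}v_p\big)=0. \tag{9}$$
By multilinearity, (9) also holds for complex $v_i$.

Choose a basis $e_1,\dots,e_N$ of $\mathbb C^N$ in which $A$ is upper triangular, with diagonal entries $\mu_1,\dots,\mu_N$. Among the tuples with $\Phi(e_{l_1},\dots,e_{l_p})\ne0$, take one that minimizes $\sum_il_i$, and set $v_i=e_{l_i}$. By minimality, only diagonal entries of the powers of $A$ contribute to (9). Its left side equals
$$\Phi(e_{l_1},\dots,e_{l_p})\,\det\big(\nu_i^{\,j}\big)_{i,j=1}^p,\qquad\nu_i=\mu_{l_i}\cdots\mu_{l_p}.$$
Since $0<|\nu_1|<\dots<|\nu_p|$, this Vandermonde determinant is nonzero. This contradicts (9).

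**Sufficiency.** Let the components of $\Psi:\mathbb R^N\to\mathbb R^{m'}$ form a basis of $\mathcal O$. Then $h=c^\top\Psi$ and $\Psi\circ F_a=\tilde A(a)\Psi$ for a continuous matrix function $\tilde A$. Consequently,
$$H_K=c^\top\tilde A(z_0)\cdots\tilde A(z_{K-1})\Psi(x^*).$$
Fix $q$ with $4^q>m'$. By Lemma 3.1(b), for all small $|s|$ the power series $\sum_Ks^{K+1}H_K$ lies in the uniformly closed linear space generated by the outputs of $(M,q,1)$-arrays. Its Taylor coefficients $H_K$ lie in the same space, and so does their uniform limit $H$.

**Bounded state maps.** Suppose that $F$ is bounded and $\mathcal O$ is finite-dimensional. Since $A$ is invertible, the image of $F(\cdot,0)$ contains an open set. By analyticity, the linear map $\varphi\mapsto\varphi\circ F(\cdot,0)$ of $\mathcal O$ into itself is injective, and hence surjective. Thus $h=\varphi\circ F(\cdot,0)$ for some continuous $\varphi$, so $h$ is bounded on $\mathbb R^N$. A nonconstant polynomial is unbounded, which proves the last assertion. ∎
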